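\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Guarantees of Data-Driven Min-Max MPC\\ for LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main results of Xie, Berberich, Br\"andle and Allg\"ower on data-driven min-max model predictive control (MPC) for linear parameter-varying (LPV) systems.
We keep their assumptions: the unmeasured scheduling signal obeys a known quadratic matrix inequality (QMI), the signal that it multiplies is nonzero at every data point, and their semidefinite program (SDP) is initially feasible.
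The proof uses the Cauchy--Schwarz inequality and evaluates the main matrix inequality at one vector.
This shows that half of any feasible solution is feasible at the next state, from which recursive feasibility, constraint satisfaction and exponential stability follow.
The argument gives an explicit decay rate and only requires the SDP to be solved to within a fixed factor $\kappa<2$ of its optimal value.
\end{abstract}

\section{Introduction}\label{sec:1}
Min-max MPC based on linear matrix inequalities (LMIs) goes back to Kothare, Balakrishnan and Morari \cite{kothare}; see \cite{kouvaritakis} for a textbook account.
Data-driven versions \cite{nguyen,lti,robust} replace the model by the set of all systems that explain a measured trajectory, which for noisy data is described by QMIs \cite{bisoffi,berberich,qmi}.
Xie, Berberich, Br\"andle and Allg\"ower \cite{lpv} developed such a scheme for LPV systems whose scheduling signal is never measured.
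They showed that their SDP bounds the worst-case cost \cite[Theorem~1]{lpv}, and that initial feasibility implies recursive feasibility, exponential stability and constraint satisfaction \cite[Theorem~2]{lpv}.

Their proof has three stages.
First, a projection lemma for QMIs, dual to a result in \cite{braendle} and proved with a kernel basis and a block inverse, describes the consistent systems.
Second, four rounds of Schur complements turn the main LMI into a Lyapunov inequality.
Third, the closed loop is analyzed as in \cite{lti}, using an invariant set, the S-procedure for the constraints, and a comparison of the Lyapunov matrices computed at different times.
Later work on related schemes keeps these tools.
The projection lemma is used again in \cite{ltv}, the dualization lemma is added in \cite{iqc}, and \cite{iqc,nonlinear} refer to \cite{lti} for parts of the closed-loop analysis.

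We prove both theorems of \cite{lpv}, for the same SDP and under the same assumptions, without using any result of these papers.
The first stage reduces to the Cauchy--Schwarz inequality, because only one inclusion between sets of systems is needed.
The second reduces to evaluating the main LMI at one vector.
This evaluation reveals a factor $2$ that is not used in \cite{lpv}.
As a result, the third stage reduces to the observation that half of the current solution is feasible at the next state.
The factor comes from a block that occurs twice in the LMI, and Remark~\ref{rem:single} supplies the few extra lines needed if the repetition is deleted.
The scheme and its guarantees are due to \cite{lpv}, and the telescoping cost bound and the reuse of the previous solution are due to \cite{kothare}.
Testing an LMI on a vector and rescaling a feasible solution are familiar devices as well.
Our contribution is the shorter argument assembled from them, together with the decay rate that it yields.

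Section~\ref{sec:2} recalls the setting, and Section~\ref{sec:3} derives the one property of the data that we need.
Section~\ref{sec:4} states the SDP and proves the two theorems.
Section~\ref{sec:5} concludes.

\textit{Notation:} We write $P\succ0$ ($P\succeq0$) for a symmetric positive definite (semidefinite) matrix, and $\|x\|_P^2=x^\top Px$.
The column obtained by stacking vectors $a,b,\dots$ is $(a,b,\dots)$.
Further, $\mathbb N=\{0,1,\dots\}$ and $\mathbb I_{[a,b]}=\{a,\dots,b\}$.

\section{Problem Setup}\label{sec:2}
The plant of \cite{lpv} is
\begin{equation}\label{system}
x_{t+1}=A_sx_t+B_su_t+\Delta_tz_t,\qquad z_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $z_t\in\mathbb R^{n_z}$.
The controller knows $C$ and $D$, but not $A_s$, $B_s$ or the scheduling signal $\Delta_t$.
It has access to recorded states $x_0^d,\dots,x_T^d$ and inputs $u_0^d,\dots,u_{T-1}^d$ of \eqref{system}, and hence to $z_i^d=Cx_i^d+Du_i^d$.
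The stage cost is $l(u,x)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and the constraints are
\begin{equation}\label{constraints}
\|u\|_{S_u}\le1,\qquad \|x\|_{S_x}\le1,
\end{equation}
with $S_u\succ0$ and $S_x\succeq0$.

\begin{assumption}\label{ass:1}
Both in the experiment and online, the scheduling signal takes values in
\[
\Pi=\left\{\Delta:\begin{bmatrix}I&\Delta\end{bmatrix}G\begin{bmatrix}I&\Delta\end{bmatrix}^\top\succeq0\right\},\qquad
G=\begin{bmatrix}G_{11}&G_{12}\\G_{12}^\top&G_{22}\end{bmatrix},
\]
where $G$ is known, $K:=-G_{22}\succ0$ and $\Gamma:=G_{11}-G_{12}G_{22}^{-1}G_{12}^\top\succ0$.
\end{assumption}

With $\Delta_c=G_{12}K^{-1}$, completing the square shows that
\begin{equation}\label{centered}
\Delta\in\Pi\quad\Longleftrightarrow\quad(\Delta-\Delta_c)K(\Delta-\Delta_c)^\top\preceq\Gamma.
\end{equation}

\section{Data-Driven System Characterization}\label{sec:3}
Let $\Sigma$ be the set of pairs $(A,B)$ such that, for every $i\in\mathbb I_{[0,T-1]}$,
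\begin{equation}\label{consistent}
x_{i+1}^d=Ax_i^d+Bu_i^d+\Delta_i^dz_i^d\quad\text{for some }\Delta_i^d\in\Pi.
\end{equation}
By Assumption~\ref{ass:1}, it contains $(A_s,B_s)$.

\begin{assumption}\label{ass:2}
None of $z_0^d,\dots,z_{T-1}^d$ is zero.
\end{assumption}

Thus $s_i:=\|z_i^d\|_{K^{-1}}^2>0$.
For $\alpha\in\mathbb R^T$, the data enter the SDP through
\begin{equation}\label{M}
M(\alpha)=\sum_{i=0}^{T-1}\alpha_i
\begin{bmatrix}I&x_{i+1}^d-\Delta_cz_i^d\\0&-x_i^d\\0&-u_i^d\end{bmatrix}
\begin{bmatrix}\Gamma&0\\0&-1/s_i\end{bmatrix}
\begin{bmatrix}I&x_{i+1}^d-\Delta_cz_i^d\\0&-x_i^d\\0&-u_i^d\end{bmatrix}^\top.
\end{equation}
This is the matrix in \cite[(11)--(12)]{lpv}, with the triangular factors of $N_i$ there absorbed into the outer factors.

\begin{lemma}\label{lem:data}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, let $(A,B)\in\Sigma$, and let $\alpha\ge0$ entrywise.
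Then $v^\top M(\alpha)v\ge0$ for every $v=(y,A^\top y,B^\top y)$ with $y\in\mathbb R^{n_x}$.
\end{lemma}
\begin{proof}
By \eqref{consistent}, the coefficient of $\alpha_i$ in $v^\top M(\alpha)v$ is $\|y\|_\Gamma^2-\big(y^\top(\Delta_i^d-\Delta_c)z_i^d\big)^2/s_i$.
It is nonnegative, since the Cauchy--Schwarz inequality and \eqref{centered} give
\[
\big(y^\top(\Delta_i^d-\Delta_c)z_i^d\big)^2\le\|(\Delta_i^d-\Delta_c)^\top y\|_K^2\,\|z_i^d\|_{K^{-1}}^2\le\|y\|_\Gamma^2\,s_i.\qedhere
\]
\end{proof}

\section{Data-Driven Min-Max MPC for LPV Systems}\label{sec:4}
Section~\ref{sec:4.1} extracts a one-step inequality from the SDP and deduces the cost bound.
Section~\ref{sec:4.2} applies the same inequality to the closed loop.

\subsection{Data-driven min-max MPC problem}\label{sec:4.1}
As in \cite{lpv}, the predicted inputs are generated by a linear state feedback.
From a state $x$, a gain $F$ produces the predictions
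\[
\bar x_0=x,\qquad \bar u_k=F\bar x_k,\qquad \bar x_{k+1}=A\bar x_k+B\bar u_k+\Delta_k(C\bar x_k+D\bar u_k),
\]
where $(A,B)\in\Sigma$ and $\Delta_k\in\Pi$.
The min-max cost is
\begin{equation}\label{minmax}
J^\star(x)=\inf_F\ \sup_{(A,B)\in\Sigma,\ \Delta_0,\Delta_1,\ldots\in\Pi}\ \sum_{k=0}^\infty l(\bar u_k,\bar x_k),
\end{equation}
where $F$ ranges over the gains for which all predictions satisfy \eqref{constraints}.

The SDP of \cite[(18)]{lpv} has the variable $\xi=(\gamma,H,L,\alpha,\lambda)$, with $\gamma,\lambda>0$, $0\prec H\in\mathbb R^{n_x\times n_x}$, $L\in\mathbb R^{n_u\times n_x}$ and $0\le\alpha\in\mathbb R^T$.
Factor $R=M_R^\top M_R$ and $Q=M_Q^\top M_Q$, and set
\[
\Phi=\begin{bmatrix}M_RL\\M_QH\end{bmatrix},\quad
W=\begin{bmatrix}0\\H\\L\\CH+DL\end{bmatrix},\quad
\Theta=\begin{bmatrix}H-\lambda G_{11}&0&0&-\lambda G_{12}\\0&0&0&0\\0&0&0&0\\-\lambda G_{12}^\top&0&0&-\lambda G_{22}\end{bmatrix}-\diag(M(\alpha),0),
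\]
where the block rows of $W$ and $\Theta$ have sizes $n_x,n_x,n_u,n_z$.
At the state $x$, the SDP reads
\begin{subequations}\label{sdp}
\begin{align}
\underset{\xi}{\text{minimize}}\quad&\gamma\\
\text{s.t.}\quad&x^\top H^{-1}x\le1,\qquad L^\top S_uL\preceq H,\qquad HS_xH\preceq H,\label{sdp:small}\\
&\begin{bmatrix}
\Theta&W&0&W&0\\
W^\top&H&\Phi^\top&0&0\\
0&\Phi&\gamma I&0&0\\
W^\top&0&0&H&\Phi^\top\\
0&0&0&\Phi&\gamma I
\end{bmatrix}\succ0.\label{sdp:main}
\end{align}
\end{subequations}
In \cite{lpv}, the conditions \eqref{sdp:small} are written as
$\left[\begin{smallmatrix}1&x^\top\\x&H\end{smallmatrix}\right]\succeq0$,
$\left[\begin{smallmatrix}H&L^\top\\L&S_u^{-1}\end{smallmatrix}\right]\succeq0$ and
$\left[\begin{smallmatrix}H&H\\H&S_x^{-1}\end{smallmatrix}\right]\succeq0$.
These are equivalent to \eqref{sdp:small} by the Schur complement, and the form \eqref{sdp:small} also makes sense for singular $S_x$.
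To each $\xi$ we attach
\[
F=LH^{-1},\qquad P=\gamma H^{-1}.
\]
The state enters \eqref{sdp} only through its first constraint, which says $\|x\|_P^2\le\gamma$.

\begin{lemma}[One step]\label{lem:step}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, and let $\xi$ be feasible at $x$.
Put $u=Fx$ and $x^+=Ax+Bu+\Delta(Cx+Du)$, where $(A,B)\in\Sigma$ and $\Delta\in\Pi$.
Then $u$ and $x$ satisfy \eqref{constraints}, and
\begin{equation}\label{step}
2\|x^+\|_P^2+l(u,x)\le\|x\|_P^2\le\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Let $p=H^{-1}x$, so that $x=Hp$ and $u=Lp$.
By \eqref{sdp:small}, both $\|u\|_{S_u}^2$ and $\|x\|_{S_x}^2$ are at most $p^\top Hp=\|x\|_P^2/\gamma\le1$.

Now put $y=2H^{-1}x^+$, $w=(y,A^\top y,B^\top y,\Delta^\top y)$ and $q=\Phi p/\gamma$.
Then
\[
w^\top\Theta w\le y^\top Hy,\qquad w^\top Wp=y^\top x^+,\qquad q^\top\Phi p=\gamma q^\top q=l(u,x)/\gamma.
\]
The inequality follows from Lemma~\ref{lem:data} and $\Delta\in\Pi$.
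The identities follow from $Wp=(0,x,u,Cx+Du)$ and $\Phi p=(M_Ru,M_Qx)$.
Evaluating \eqref{sdp:main} at the vector $(w,-p,q,-p,q)$ therefore gives
\begin{align*}
0&\le w^\top\Theta w+2\big(-2w^\top Wp+p^\top Hp-2q^\top\Phi p+\gamma q^\top q\big)\\
&\le y^\top Hy-4y^\top x^++\tfrac2\gamma\big(\|x\|_P^2-l(u,x)\big)
=\tfrac2\gamma\big(\|x\|_P^2-l(u,x)-2\|x^+\|_P^2\big).\qedhere
\end{align*}
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{lpv}}]\label{thm:cost}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold.
If $\xi$ is feasible for \eqref{sdp} at $x$, then $J^\star(x)\le\|x\|_P^2\le\gamma$.
\end{theorem}
\begin{proof}
Take any prediction under $F=LH^{-1}$.
By \eqref{step} and induction, $\xi$ is feasible at every $\bar x_k$.
Hence Lemma~\ref{lem:step} gives \eqref{constraints} and $l(\bar u_k,\bar x_k)\le\|\bar x_k\|_P^2-\|\bar x_{k+1}\|_P^2$ for all $k$.
Summing over $k$ proves the claim.
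\end{proof}

\subsection{Closed-loop guarantees}\label{sec:4.2}
Let $V(x)$ be the infimum of \eqref{sdp} at $x$, and fix a tolerance $\kappa\ge1$.

\begin{algo}\label{alg}
At time $t$, choose $\xi_t$ feasible at $x_t$ with $\gamma_t\le\kappa V(x_t)$, and apply $u_t=F_tx_t$.
If $x_t=0$, simply apply $u_t=0$, as every gain would.
\end{algo}

\begin{remark}
The case $\kappa=1$ is \cite[Algorithm~1]{lpv}, which takes a minimizer for granted.
Under the strict inequality \eqref{sdp:main}, however, $\gamma$ can always be lowered slightly.
One may either read \eqref{sdp:main} with $\succeq$ and assume that a minimizer exists, or take $\kappa>1$.
In the latter case $\xi_t$ exists at every feasible $x_t\ne0$, because \eqref{step} gives $V(x_t)\ge\|x_t\|_Q^2>0$.
All proofs in this paper apply to both readings.
\end{remark}

\begin{theorem}[{\cite[Theorem~2]{lpv}}, with an explicit rate]\label{thm:main}
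Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, and let $1\le\kappa<2$.
Suppose that \eqref{sdp} has a feasible solution $\xi$ at $x_0$, and let $P=\gamma H^{-1}$.
Then, along every trajectory of \eqref{system} under Algorithm~\ref{alg},
\begin{enumerate}
\item[(1)] problem \eqref{sdp} is feasible at $x_t$ for all $t\in\mathbb N$;
\item[(2)] $\|x_t\|_Q^2\le(\kappa/2)^t\|x_0\|_P^2$ for all $t\in\mathbb N$, and the origin is exponentially stable;
\item[(3)] $u_t$ and $x_t$ satisfy \eqref{constraints} for all $t\in\mathbb N$.
\end{enumerate}
The same holds with any $(A,B)\in\Sigma$ in place of $(A_s,B_s)$.
\end{theorem}
\begin{proof}
Let $\xi'$ be feasible at some state, and let $0<\theta\le1$.
The matrix in \eqref{sdp:main} is linear in the decision variable, and $\theta^2\le\theta$.
So $\theta\xi'$ satisfies \eqref{sdp:main} and the last two conditions in \eqref{sdp:small}, and it is feasible at every $x$ with $\|x\|_{P'}^2\le\theta\gamma'$.
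Taking the infimum over $\theta$ gives the upper bound in
\begin{equation}\label{bounds}
\|x\|_Q^2\le V(x)\le\|x\|_{P'}^2\qquad\text{whenever }\|x\|_{P'}^2\le\gamma',
\end{equation}
and the lower bound comes from \eqref{step}.

Suppose that \eqref{sdp} is feasible at $x_t\neq0$.
Lemma~\ref{lem:step} gives \eqref{constraints} at time $t$ and $\|x_{t+1}\|_{P_t}^2\le\gamma_t/2$.
Thus $\xi_t/2$ is feasible at $x_{t+1}$, and
\[
V(x_{t+1})\le\gamma_t/2\le(\kappa/2)V(x_t).
\]
If $x_t=0$, the state and input remain zero and all claims are trivial from then on.
Induction proves (1) and (3), and together with \eqref{bounds} it gives
\[
\|x_t\|_Q^2\le V(x_t)\le(\kappa/2)^tV(x_0)\le(\kappa/2)^t\|x_0\|_P^2.
\]
The same $\xi$, and hence the same $P$, serves every initial state in the neighborhood $\{x:\|x\|_P^2\le\gamma\}$ of the origin.
This proves (2).
\end{proof}

\begin{remark}[The LMI without the repeated block]\label{rem:single}
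The factor $2$ in \eqref{step} arises because the last two block rows and columns of \eqref{sdp:main} repeat the preceding two.
Deleting them gives a less restrictive SDP, of the form used in \cite{lti}, and the proof covers it too.
The test vector $(w,-p,q)$ with $y=H^{-1}x^+$ gives \eqref{step} with $1$ in place of $2$.
Theorem~\ref{thm:cost}, the bounds \eqref{bounds}, and claims (1) and (3) follow as before, with the candidate $\xi_t$ in place of $\xi_t/2$.

For (2), let $\xi$ be feasible at $x_0$, choose $\mu\in(0,1)$ with $Q\succeq\mu P$, and require $1\le\kappa<1+\mu$.
If $V(x_t)\le\gamma$, then $V(x_t)\le\|x_t\|_P^2$: this is \eqref{bounds} when $\|x_t\|_P^2\le\gamma$, and it is immediate otherwise.
For such $x_t\ne0$, \eqref{bounds} and the one-step inequality give
\[
V(x_{t+1})\le\|x_{t+1}\|_{P_t}^2\le\gamma_t-\|x_t\|_Q^2\le(\kappa-\mu)V(x_t)\le\gamma.
\]
Since $V(x_0)\le\gamma$, induction proves (2) with the rate $\kappa-\mu<1$ in place of $\kappa/2$.
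\end{remark}

\section{Conclusion}\label{sec:5}
We derived the cost bound and the closed-loop guarantees of \cite{lpv} from the single inequality \eqref{step}, whose proof needs only the Cauchy--Schwarz inequality and one test vector.
The argument also shows that the SDP of \cite{lpv} forces $\|x\|_P^2$ to shrink by at least half in each step.
Where this requirement is too demanding, the repeated block can be deleted, and the guarantees persist with the rate and tolerance of Remark~\ref{rem:single}.

\end{document}
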